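# On the Variance Dynamics of Self-Adaptive Evolutionary Algorithms in Flat Fitness Landscapes: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beyer and Deb determined how a family of two-child crossover operators changes the expected variance of a finite population in a flat fitness landscape. If $\mu$ parents are drawn uniformly with replacement and recombined in pairs with an independent spread factor $\beta$, the variance is multiplied in each generation by $(1+\mathrm E[\beta^2])/2-1/\mu$. In this paper, we obtain this law by subtracting two elementary second moments, without any double sums. The proof holds for every even $\mu$ and every distribution of $\beta$. The same device gives their flat-landscape formulae for self-adaptive $(\mu/\mu,\lambda)$ evolution strategies whose step-size factors have a finite second moment. These formulae are exact for the variance with divisor $\mu-1$. With divisor $\mu$, their mutation term needs a factor $1-1/\mu$.

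**Keywords**

Self-adaptation, Population variance, Real-coded genetic algorithms, Crossover, Evolution strategies, Flat fitness landscapes

## I. Introduction

Real-coded genetic algorithms (GAs) often use crossover operators which scale their steps with the distance between the parents. Examples are simulated binary crossover (SBX) [1], blend crossover (BLX) [2], and fuzzy recombination (FR) [3]. Evolution strategies (ESs) instead carry a mutation strength which is itself varied and inherited. Beyer and Deb [4], [5] compared the two mechanisms through the expected population variance in a flat fitness landscape. Their central result [4, Eqs. (39), (40)] treats the three crossover operators at once. For an even population size $\mu$, uniform parent sampling with replacement, and a spread factor $\beta$ independent of the parents, it reads

$$
V_{g+1}=\left(\frac{1+\overline{\beta^2}}{2}-\frac1\mu\right)V_g , \tag{1}
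$$

where $V_g$ is the expected population variance in generation $g$ and $\overline{\beta^2}=\mathrm E[\beta^2]$. Their derivation [4, Eqs. (27)–(38)] expands the squared distance of each child from the offspring mean in terms of all parents. It then sorts the resulting double sums by coinciding indices, and most terms cancel at the end. We know of no shorter published proof of (1). Our comparisons and equation numbers refer to the report [4], since we have not consulted the full text of the journal version [5].

Several related calculations exist. The effect of real-valued crossover on the distribution of a single child, which is the infinite-population setting, was studied by Nomura [6] and by Kita, Ono, and Kobayashi [7]. The loss of a fraction $1/\mu$ of the variance through sampling is classical, and Beyer [8] applied it to algorithms without selection. We recall the idea of treating the mean square and the squared mean of a population separately from Zaharie's analysis of differential evolution [9]. More recently, Lengler, Opris, and Sudholt [10] found exact diversity recursions for bit strings in flat landscapes, and Novák and Zelinka [11] computed finite-population moments of differential mutation.

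None of these ingredients is claimed here, and no result of these papers is assumed. Our contribution is the observation that the two terms in (1) can be read off separately. Measured from the parental mean, the first is the second moment of *one child*. The second is the second moment of the *average of the drawn parents*, which crossover does not move. The dependence between the children therefore never has to be calculated.

Section II proves (1) and evaluates it for SBX, BLX, and FR. Section III treats the self-adaptive ES. The simulations and the linear-landscape estimates of [4] are separate from these results and are not considered.

## II. Analysis of Two-Child Crossover in Flat Fitness Landscapes

### A. The operators

As in [4], we follow one coordinate of the search space. Let $\mu\ge2$ be even, and let $X_1,\dots,X_\mu$ be independent draws from a parental distribution with finite variance $v$. For $k=1,\dots,\mu/2$, the $k$th pair produces the children

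$$
\begin{aligned}
y_{2k-1}&=\tfrac{1-\beta_k}{2}\,X_{2k-1}+\tfrac{1+\beta_k}{2}\,X_{2k},\\
y_{2k}&=\tfrac{1+\beta_k}{2}\,X_{2k-1}+\tfrac{1-\beta_k}{2}\,X_{2k}.
\end{aligned} \tag{2}
$$

The vector $(\beta_k)$ is independent of the draws, and its entries have a common distribution. We allow $\overline{\beta^2}=\infty$, with the convention $0\cdot\infty=0$.

In the GA on a flat landscape, the parents are drawn uniformly with replacement from the current population $x^{(g)}$, and the children form $x^{(g+1)}$. The choices of parents and the spread factors are independent of all earlier generations.

### B. The variance measure

For a list $y=(y_1,\dots,y_\mu)$, write $\langle y\rangle$ for its average and $\langle y^2\rangle$ for the average of its squares. The population variance is

$$
\mathrm{Var}\{y\}:=\frac1\mu\sum_{m=1}^{\mu}(y_m-\langle y\rangle)^2=\langle y^2\rangle-\langle y\rangle^2 , \tag{3}
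$$

and $V_g:=\mathrm E[\mathrm{Var}\{x^{(g)}\}]$. The only probabilistic rule needed is that variances of independent summands add. That is, for independent $X_m$ with mean zero and variance $v$, and constants $c_m$,

$$
\mathrm E\Big[\Big(\sum_m c_mX_m\Big)^2\Big]=v\sum_m c_m^2 . \tag{4}
$$

### C. Calculation of the offspring mean and variance

Shifting all parents by a constant shifts all children by the same constant and leaves (3) unchanged. We may thus assume $\mathrm E[X_m]=0$. Hold the $\beta_k$ fixed. By (4), each child of the $k$th pair has

$$
\mathrm E[y_m^2]=\frac{(1-\beta_k)^2+(1+\beta_k)^2}{4}\,v=\frac{1+\beta_k^2}{2}\,v . \tag{5}
$$

The two children in (2) have the same sum as their parents, so $\langle y\rangle=\langle X\rangle$. By (4) again,

$$
\mathrm E[\langle y\rangle^2]=\mathrm E[\langle X\rangle^2]=\frac{v}{\mu}. \tag{6}
$$

Insert (5) and (6) into (3) and average over the $\beta_k$:

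$$
\mathrm E[\mathrm{Var}\{y\}]=\left(\frac{1+\overline{\beta^2}}{2}-\frac1\mu\right)v . \tag{7}
$$

This is the entire calculation. The last averaging is valid for $\overline{\beta^2}=\infty$ too, because the quantity averaged is nonnegative.

Given $x^{(g)}$, a uniform draw from it has variance $v=\mathrm{Var}\{x^{(g)}\}$. Applying (7) conditionally on $x^{(g)}$ and taking expectations gives (1). By induction, we have proved the result of Beyer and Deb.

**Theorem 1.** *Under the assumptions of Section II-A, for every even $\mu\ge2$ and every distribution of $\beta$, the children have the same average as the drawn parents, and (7) holds. For the GA on a flat landscape and all $g\ge0$,*

$$
V_g=V_0\left(\frac{1+\overline{\beta^2}}{2}-\frac1\mu\right)^{g}. \tag{8}
$$

Note that the children are not independent. For finite $\overline{\beta^2}$, two siblings have covariance $(1-\overline{\beta^2})v/2$. Multiplying the single-child variance by the usual sampling factor $1-1/\mu$ would therefore give a wrong answer in general. Eq. (6) accounts for all of this dependence at once.

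### D. Application to SBX, BLX, and FR

For $0<V_0<\infty$ and finite $\overline{\beta^2}$, Eq. (8) shows that $V_g$ grows exponentially if and only if $\mu(\overline{\beta^2}-1)>2$. It remains to find $\overline{\beta^2}$ for each operator.

1. *SBX with $\eta\ge0$.* The density of $\beta$ is $\frac{\eta+1}{2}\beta^\eta$ on $[0,1]$ and $\frac{\eta+1}{2}\beta^{-\eta-2}$ on $(1,\infty)$. For $\eta>1$,
$$
\overline{\beta^2}=\frac{\eta+1}{2}\left(\frac1{\eta+3}+\frac1{\eta-1}\right)=1+\frac{4}{(\eta+3)(\eta-1)} .
$$
For $\eta\le1$ the integral diverges, so $V_g=\infty$ for all $g\ge1$ whenever $V_0>0$.

2. *BLX with $\alpha\ge0$.* Here $\beta$ is uniform on $[-1-2\alpha,\,1+2\alpha]$, so $\overline{\beta^2}=(1+2\alpha)^2/3$.

3. *FR with $d>0$.* Here $\beta=1+2d(u_1+u_2-1)$ with $u_1,u_2$ independent and uniform on $[0,1]$. Its mean is $1$ and its variance is $4d^2\cdot\frac{2}{12}$, so $\overline{\beta^2}=1+2d^2/3$.

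Table I collects the results. They agree with [4, Eqs. (48), (52), (59)].

**Table I.** Expected variance growth in a flat landscape.

| Operator | Factor per generation | Condition for growth |
|---|---|---|
| SBX, $\eta>1$ | $1+\dfrac{2}{(\eta+3)(\eta-1)}-\dfrac1\mu$ | $2\mu>(\eta+3)(\eta-1)$ |
| BLX | $1+\dfrac{2\alpha^2+2\alpha-1}{3}-\dfrac1\mu$ | $\mu(2\alpha^2+2\alpha-1)>3$ |
| FR | $1+\dfrac{d^2}{3}-\dfrac1\mu$ | $\mu d^2>3$ |

## III. Analysis of the Self-Adaptive ES in Flat Fitness Landscapes

### A. The operators

Consider the $(\mu/\mu,\lambda)$-ES with any $\lambda\ge\mu\ge2$. In a flat landscape, the survivors are chosen independently of their values, so it suffices to generate $\mu$ offspring. Let $s_g>0$ be the recombined mutation strength of the population $x^{(g)}$. Offspring $m$ receives the mutation strength $s_g\mathrm e^{\zeta_m}$ and the coordinate

$$
x^{(g+1)}_m=r_m+s_g\,\mathrm e^{\zeta_m}z_m . \tag{9}
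$$

The $z_m$ are standard normal, and the $\zeta_m$ are copies of a real random variable $\zeta$. For intermediate object recombination, $r_m=\langle x^{(g)}\rangle$, and we set $\delta=0$. For dominant object recombination, $r_m$ is a uniform draw from $x^{(g)}$, and we set $\delta=1$. All random choices are independent of each other and of the past.

The next mutation strength $s_{g+1}$ is the arithmetic or the geometric mean of the offspring strengths. Thus $s_{g+1}=s_gR$, with

$$
R=\langle\mathrm e^{\zeta}\rangle\quad\text{(arithmetic)},\qquad R=\mathrm e^{\langle\zeta\rangle}\quad\text{(geometric)}. \tag{10}
$$

Put $M(t):=\mathrm E[\mathrm e^{t\zeta}]$. We assume that $M(2)$, $\mathrm E[s_0^2]$, and $V_0$ are finite. The log-normal rule has $M(t)=\mathrm e^{t^2\tau^2/2}$, and the symmetric two-point rule has $M(t)=\cosh(t\varepsilon)$.

### B. Calculation of the offspring variance

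The factor $R$ is independent of $s_g$. Hence $\mathrm E[s_g^2]=\mathrm E[s_0^2]\,q^g$ with $q:=\mathrm E[R^2]$. In (10), $R$ is an average or a product of independent terms, which gives

$$
q=M(1)^2+\frac{M(2)-M(1)^2}{\mu}\quad\text{(arithmetic)},\qquad q=M(2/\mu)^{\mu}\quad\text{(geometric)}. \tag{11}
$$

Given $x^{(g)}$ and $s_g$, the offspring (9) are independent and identically distributed with variance

$$
w=\delta\,\mathrm{Var}\{x^{(g)}\}+M(2)\,s_g^2 .
$$

We center them and use (3) and (4) as before. The mean square has expectation $w$, and the squared mean has expectation $w/\mu$. Therefore $V_{g+1}=(1-1/\mu)\,\mathrm E[w]$.

Let $S_g:=\frac{\mu}{\mu-1}V_g$ be the expected variance with divisor $\mu-1$. Then $S_{g+1}=\mathrm E[w]$, that is,

$$
S_{g+1}=\theta S_g+c\,q^g,\qquad \theta:=\delta\left(1-\frac1\mu\right),\qquad c:=M(2)\,\mathrm E[s_0^2]. \tag{12}
$$

Induction on $g$ now gives all four recombination variants.

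**Theorem 2.** *Under the assumptions of Section III-A, with $q$ from (11) and $\theta,c$ from (12), we have for all $g\ge1$*

$$
S_g=\theta^gS_0+c\,\frac{q^g-\theta^g}{q-\theta}. \tag{13}
$$

*If $q=\theta$, the fraction is to be read as $g\theta^{g-1}$. For intermediate object recombination, (13) reduces to $S_g=c\,q^{g-1}$.*

### C. Discussion

Eq. (12) implies $S_g\ge c\,q^{g-1}$ for $g\ge1$. If $\zeta$ is not constant, then neither is $R$, and so $q>(\mathrm E[R])^2$. The expected variance then grows exponentially whenever $\mathrm E[R]\ge1$, including the drift-free case $\mathrm E[R]=1$. Since $\mathrm E[R]$ equals $M(1)$ or $M(1/\mu)^\mu$, this covers the log-normal and two-point rules with $\tau,\varepsilon>0$.

The four cases of (13) are the formulae [4, Eqs. (90), (91), (99), (100)], where $s_0$ is called $\sigma_r^{(0)}$. The normalization needs care. These formulae are exact for $S_g$, which for $g\ge1$ is also the expected variance of the distribution from which an offspring is sampled. For the variance with divisor $\mu$, as defined in [4, Eq. (21)], the constant $c$ must be replaced by $(1-1/\mu)c$. For example, $\mu=2$, $\delta=0$, $\zeta=0$, and $s_0=1$ give $S_1=1$ but $V_1=1/2$. The growth rates are unaffected, and Eq. (8) holds with either divisor.

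## IV. Conclusions

We have proved the variance law of Beyer and Deb for two-child crossover in a flat landscape, with independently drawn parents, for every even population size and every distribution of the independent spread factor. With the origin at the parental mean, one child has second moment $(1+\overline{\beta^2})v/2$, and the offspring average has second moment $v/\mu$. The expected population variance is their difference. The same subtraction yields the flat-landscape dynamics of the self-adaptive ES and identifies the normalization under which the known formulae are exact.
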